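# Projection Methods for a System of Nonlinear Mixed Variational Inequalities: The Exact Smoothness of the Norm Needed for Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system of mixed variational inequalities of Wang, Tang, and Zhang (2014) in 2-uniformly convex and 2-uniformly smooth Banach spaces. Outside Hilbert spaces, their contraction condition excludes small steps. We determine the spaces in which small steps suffice for all strongly monotone Lipschitz mappings. Unique solvability holds uniformly over data satisfying a nondegeneracy condition at the origin if and only if the duality mapping is differentiable away from the origin and its derivative has modulus of continuity $o(\sqrt t)$ on the unit sphere. For such spaces and data, a Mann iteration with errors, averaged in the dual space, converges strongly. The original iteration converges too if the constraint set is bounded and omits the origin.

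## 1. Introduction

In what follows, $B$ is a real 2-uniformly convex and 2-uniformly smooth Banach space with dual $B^*$ and normalized duality mapping $J$. The set $K\subset B$ is nonempty, closed, and convex. The function $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and $T_1,T_2:K\to B^*$ are Lipschitz. Given steps $\rho,\eta>0$, we seek $(x^*,y^*)\in K\times K$ such that, for all $x\in K$,
$$
\begin{aligned}
\langle \rho T_1y^*+Jx^*-Jy^*,x-x^*\rangle+f(x)-f(x^*)&\ge0,\\
\langle \eta T_2x^*+Jy^*-Jx^*,x-y^*\rangle+f(x)-f(y^*)&\ge0.
\end{aligned}\tag{1}
$$
With $T_i=A_i+S_i$, this is the system of Wang, Tang, and Zhang [1]. When $B$ is a Hilbert space, $T_1=T_2$, and $f=0$, it is the system of Verma [2, 3].

In Hilbert spaces, strong monotonicity of $T_1,T_2$ gives a unique solution for all small steps. Yao, Liou, and Kang [4] carried Verma's method to Banach spaces through sunny nonexpansive retractions, which leads to a different system. Systems coupled through $J$ are treated with the generalized projections of Alber [5] and of Wu and Huang [6]. Existence and convergence results in larger classes of spaces, under compactness assumptions, appear in [7–9].

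The closest results are [1, Theorems 16 and 22], which give existence, uniqueness, and convergence of a Mann iteration. They require $J-\rho T_1$ and $J-\eta T_2$ to have Lipschitz constants below the strong monotonicity constant of $J$. This forces $T_1,T_2$ to be strongly monotone. Unless $B$ is a Hilbert space, the condition used there also rules out small steps (Remark 19).

We determine when that condition can be discarded. Put $\tau=\rho+\eta$, and let $\bar x\in K$ solve the averaged inequality
$$
\langle\rho T_1\bar x+\eta T_2\bar x,x-\bar x\rangle+2f(x)-2f(\bar x)\ge0\qquad(x\in K).\tag{2}
$$
For $\beta>0$, our nondegeneracy condition is
$$
\|\rho T_1\bar x-\eta T_2\bar x\|\le\beta\tau\|\bar x\|.\tag{3}
$$
If $0\notin K$, it holds automatically with some $\beta$ independent of the steps.

Theorem 14 shows that (1) is uniquely solvable for small steps, uniformly over data with given monotonicity and Lipschitz constants and a given $\beta$, exactly when the norm is of class $c^{5/2}$ (Definition 5). The constants of the mappings and of the space are unrestricted, and no compactness is assumed. In finite dimensions, the same smoothness is necessary even without uniformity. Some restriction at the origin is needed in every non-Hilbert space. For example, on $\ell^2$ with the norm $(\|x\|_2^p+\|x\|_p^p)^{1/p}$, $p>2$, the small-step theorem holds exactly when $p>5/2$.

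Sufficiency follows from a quantitative result, Theorem 9, which applies in every space considered here. Together with Theorem 17, it contains the Hilbert space versions of the theorems of [1].

Several ideas come from earlier work. Two-step cycles in Hilbert spaces are treated as monotone inclusions in a product space in [10] and are compared with an averaged problem in [11]. The one-step Bregman estimate and hypothesis (10) are of the kind used in Bregman forward–backward splitting [12]. Lemma 8 is an elementary case of the regularity phenomenon for adjoint elliptic equations studied by Sjögren [13].

## 2. Preliminaries

By the inequalities of Xu [14], the assumptions on $B$ are equivalent to the existence of $0<\sigma\le1\le\Lambda$ with
$$
\langle Jx-Jy,x-y\rangle\ge\sigma\|x-y\|^2,\qquad\|Jx-Jy\|\le\Lambda\|x-y\|.\tag{4}
$$
In particular, $B$ is reflexive. A mapping $T$ is *$\mu$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$.

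Set $D(u,x)=\frac12\|u\|^2-\langle Jx,u\rangle+\frac12\|x\|^2$. Integration of (4) and direct expansion give
$$
\tfrac\sigma2\|u-x\|^2\le D(u,x)\le\tfrac\Lambda2\|u-x\|^2,\tag{5}
$$
$$
\langle Jz-Jx,z-u\rangle=D(u,z)-D(u,x)+D(z,x).\tag{6}
$$
Two applications of (6) yield, for $0\le\alpha\le1$,
$$
D(u,p)\le(1-\alpha)D(u,x)+\alpha D(u,z)+\langle Jp-(1-\alpha)Jx-\alpha Jz,p-u\rangle.\tag{7}
$$
Also, $D(u,z)-D(u,x)\le\Lambda\|z-x\|\sqrt{2D(u,z)/\sigma}$ by (4)–(6). Hence $\sqrt{D(u,\cdot)}$ is Lipschitz with constant $\Lambda\sqrt{2/\sigma}$.

**Definition 1** (see [5, 6]). For $\varphi\in B^*$, the *generalized $f$-projection* $\pi_K^f\varphi$ is the minimizer over $K$ of $\frac12\|x\|^2-\langle\varphi,x\rangle+f(x)$. We write $\pi_K$ when $f=0$. Subdifferentials of $f$ refer to its extension by $+\infty$ outside $K$.

**Theorem 2** (see [6] and [1, Theorem 7]). *The minimizer exists and is unique, and $x=\pi_K^f\varphi$ if and only if $\varphi-Jx\in\partial f(x)$.*

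By (4) and the monotonicity of $\partial f$, the mapping $\pi_K^f$ is $1/\sigma$-Lipschitz.

**Theorem 3** (see [15, 16]). *Let $W$ be a nonempty closed convex subset of a reflexive space $X$. Let $\mathcal A:W\to X^*$ be Lipschitz and strongly monotone, and let $g$ be proper, convex, and lower semicontinuous on $W$. Then exactly one $w\in W$ satisfies $\langle\mathcal Aw,w'-w\rangle+g(w')-g(w)\ge0$ for all $w'\in W$.*

**Lemma 4** (see [1, Lemma 9]). *Let nonnegative sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $b_n\to0$, and $\sum c_n<\infty$. Then $a_n\to0$.*

**Definition 5.** Put $\Delta(x;h,a)=J(x+h+a)-J(x+h)-J(x+a)+Jx$ and
$$
\omega_B(t)=\sup\left\{\frac{\|\Delta(x;h,a)\|}{\|a\|}:a\ne0,\ \|h\|\le t\|x\|\right\}\qquad(0\le t\le\infty),
$$
with no restriction on $x,h$ when $t=\infty$. The norm is *of class $c^{5/2}$* if $J$ is Fréchet differentiable on $B\setminus\{0\}$ and
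$$
\varpi_B(t):=\sup\{\|J'(y)-J'(x)\|:x\ne0,\ \|y-x\|\le t\|x\|\}=o(\sqrt t)\qquad(t\downarrow0).
$$

Always $\omega_B(0)=0$ and $\omega_B\le2\Lambda$. In Hilbert spaces $\omega_B\equiv0$.

**Proposition 6.** *If $J$ is $C^1$ on $B\setminus\{0\}$, then*
$$
\omega_B(t)\le\max\{\varpi_B(2t),4\Lambda t\}\qquad(0<t<1/2).\tag{8}
$$
*The norm is of class $c^{5/2}$ if and only if $\omega_B(t)=o(\sqrt t)$.*

*Proof.* By homogeneity, take $\|x\|=1$ and $\|h\|\le t$. If $\|a\|\ge1/2$, then $\|\Delta(x;h,a)\|\le2\Lambda t\le4\Lambda t\|a\|$. Otherwise, use $\|x+sa\|\ge1/2$ in
$$
\Delta(x;h,a)=\int_0^1[J'(x+sa+h)-J'(x+sa)]a\,ds.
$$
This proves (8) and one implication.

Conversely, let $\omega_B(t)=o(\sqrt t)$, and put $q_s(a)=(J(x+sa)-Jx)/s$ for $s>0$. For every positive integer $N$,
$$
\|q_s(a)-q_{s/N}(a)\|=\frac1s\Big\|\sum_{j=0}^{N-1}\Delta(x;jsa/N,sa/N)\Big\|\le\omega_B(s\|a\|)\|a\|.
$$
Thus $\|q_s(a)-q_r(a)\|\le[\omega_B(s\|a\|)+\omega_B(r\|a\|)]\|a\|$ when $s/r$ is rational, and for all $s,r>0$ by continuity. So $Ha=\lim_{s\downarrow0}q_s(a)$ exists, and
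$$
\|J(x+a)-Jx-Ha\|\le\omega_B(\|a\|)\|a\|.
$$
The map $H$ is positively homogeneous, and $\|Ha\|\le\Lambda\|a\|$. It is additive because $q_s(a+b)-q_s(a)-q_s(b)=\Delta(x;sb,sa)/s\to0$. Hence $H=J'(x)$. Letting $s\downarrow0$ in $\Delta(x;h,sa)/s$ gives $\varpi_B\le\omega_B$. ∎

**Example 7.** For $2<p<\infty$, let $B_p$ be $\ell^2$ with the norm $\Psi^{1/p}$, where $\Psi(x)=\|x\|_2^p+\|x\|_p^p$. The second derivative of $\|x\|_p^p$ is the diagonal operator with entries $p(p-1)|x_i|^{p-2}$. Since $J=p^{-1}\Psi^{2/p-1}\Psi'$, the derivative $J'$ is bounded and is uniformly Hölder of order $\min\{1,p-2\}$ near the unit sphere.

If $\|x\|=1$ and $v=sx+w$ with $\langle Jx,w\rangle=0$, then $J'(x)x=Jx$ gives
$$
\langle J'(x)v,v\rangle=s^2+p^{-1}\Psi''(x)(w,w)\ge s^2+\|x\|_2^{p-2}\|w\|_2^2.
$$
Thus (4) holds. Finally, $\psi(t)=\frac12\|e_1+te_2\|^2$ satisfies
$$
\psi''(t)-\psi''(0)=2^{2/p-1}(p-1)|t|^{p-2}+O(t^2).
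$$
The norm is therefore of class $c^{5/2}$ exactly when $p>5/2$.

Next, let $E\subset B$ be a subspace of finite dimension $\nu\ge2$. Its duality mapping is $J_Ex=(Jx)|_E$. Testing $\Delta(x;h,a)$ against a fourth vector shows that
$$
\omega_B(t)=\sup_{\dim E\le4}\omega_E(t),\tag{9}
$$
where one-dimensional subspaces contribute zero.

By Rademacher's theorem, $H=J_E'$ exists almost everywhere. Let $\Omega_E$ be the set of nonzero points of differentiability that are Lebesgue points of $H$. It is a cone of full measure. On it, $H$ is homogeneous of degree zero, and $H(x)$ is a symmetric form with $\sigma\|v\|^2\le H(x)(v,v)\le\Lambda\|v\|^2$.

For $x,y\in\Omega_E$, let $\lambda_+$ and $\lambda_-$ be the maximum and minimum of $H(y)(v,v)/H(x)(v,v)$ over $v\ne0$, and set
$$
k(x,y)=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}=k(y,x)\in[0,1).
$$
This quantity ignores scalar factors in $H$. Nevertheless, it controls $H$.

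**Lemma 8.** *Let $\varepsilon\ge0$ and $0<t_0\le1/4$. Suppose that $k(x,y)\le\varepsilon\|y-x\|^{1/2}$ whenever $x,y\in\Omega_E$, $\|x\|=1$, and $\|y-x\|\le t_0$. Then $J_E$ is $C^1$ on $E\setminus\{0\}$, and $\varpi_E(t)\le C\varepsilon\sqrt t$ for $t\le t_0/(2\sqrt\nu)$, where $C$ depends only on $\nu,\sigma,\Lambda$.*

*Proof.* By John's theorem, choose Euclidean coordinates with $|v|\le\|v\|\le\sqrt\nu|v|$. Then $\sigma I\le H\le\nu\Lambda I$. Put $\lambda=\operatorname{tr}H$, $G=H/\lambda$, and $N=I-G$. Since $\operatorname{tr}G=1$ and $\nu\ge2$, we have $N\ge\sigma(\nu^2\Lambda)^{-1}I$.

Taking traces in $\lambda_-H(x)\le H(y)\le\lambda_+H(x)$ shows that
$$
(\lambda_-/\lambda_+)G(x)\le G(y)\le(\lambda_+/\lambda_-)G(x).
$$
As $\lambda_\pm\in[\sigma/\Lambda,\Lambda/\sigma]$, it follows that $|G(y)-G(x)|\le Ck(x,y)$.

Because $H$ is a distributional Hessian, the rows of $\lambda N=(\operatorname{tr}H)I-H$ are divergence free. Let $\psi$ be smooth and supported in the Euclidean unit ball, and put $\psi_r=r^{-\nu}\psi(\cdot/r)$. For $x\in\Omega_E$ we obtain
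$$
N(x)\nabla(\lambda*\psi_r)(x)=\int\lambda(z)[N(x)-N(z)](\nabla\psi_r)(x-z)\,dz.
$$
If $\|x\|>1/2$ and $r\le r_0:=t_0/(2\sqrt\nu)$, the hypothesis and homogeneity give
$$
|\nabla(\lambda*\psi_r)(x)|\le C_\psi\varepsilon r^{-1/2}.
$$
By continuity, this holds for every $x$ with $\|x\|>1/2$.

Fix a mollifier $\phi$ supported in the unit ball. Since $\partial_r\phi_r=-\sum_j\partial_j[(z_j\phi)_r]$, both $\nabla(\lambda*\phi_r)$ and $\partial_r(\lambda*\phi_r)$ are bounded there by $C\varepsilon r^{-1/2}$. Integration in $r$ gives $|\lambda-\lambda*\phi_r|\le C\varepsilon\sqrt r$ at the points of $\Omega_E$ in this region.

Now let $x,y\in\Omega_E$, $\|x\|=1$, and $r=\|y-x\|\le r_0$. These bounds give $|\lambda(y)-\lambda(x)|\le C\varepsilon\sqrt r$, and hence the same estimate for $H=\lambda G$. Thus $H$ extends continuously to $E\setminus\{0\}$, and the extension is the derivative of the Lipschitz map $J_E$. ∎

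## 3. Main Results

Define $F_1y=\pi_K^f(Jy-\rho T_1y)$, $F_2x=\pi_K^f(Jx-\eta T_2x)$, and $F=F_1F_2$. These mappings are Lipschitz. By Theorem 2, (1) is equivalent to $x^*=F_1y^*$ and $y^*=F_2x^*$.

Write $(\tau_1,\tau_2)=(\rho,\eta)$. Our basic hypothesis is that there are $m_1,m_2\ge0$ and $\gamma$, with $0<m:=m_1+m_2\le\gamma$, such that
$$
\tau_i\langle T_ix-T_ix',x-x'+v\rangle+\tfrac\sigma2\|v\|^2\ge m_i\|x-x'\|^2+\gamma\|v\|^2\tag{10}
$$
for $i=1,2$, all $x,x'\in K$, and all $v\in B$. It will be checked below for strongly monotone mappings and small steps.

Taking $x=x'$ gives $\gamma\le\sigma/2$. Taking $v=0$ shows that $\rho T_1+\eta T_2$ is strongly monotone, so (2) has a unique solution $\bar x$. Call $d\in B^*$ a *defect* if
$$
d-\rho T_1\bar x\in\partial f(\bar x),\qquad-d-\eta T_2\bar x\in\partial f(\bar x).\tag{11}
$$
By (2), $d=(\rho T_1\bar x-\eta T_2\bar x)/2$ is always a defect.

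**Theorem 9.** *Assume (10), and let $\delta$ be the norm of a defect. Put $t_*=0$ if $\delta=0$, and otherwise*
$$
t_*=\frac{\delta/\gamma}{(\|\bar x\|-\delta/\sqrt{\gamma m})_+}\in(0,\infty].
$$
*If $\omega_B(t_*)^2\le\gamma m$, then (1) has exactly one solution $(x^*,y^*)$. It satisfies $\|x^*-y^*\|\le\delta/\gamma$ and $\|x^*-\bar x\|\le\delta/\sqrt{\gamma m}$. With $V=D(x^*,\cdot)$,*
$$
V(Fx)\le\Big(1-\frac m{2\Lambda}\Big)V(x)\qquad(x\in K).\tag{12}
$$
*If (10) also holds with $2\gamma$ in place of $\gamma$, then $\frac\gamma2\|Fx-x\|^2$ may be subtracted from the right side of (12).*

*Proof.* Put $\omega=\omega_B(t_*)$. For $a,b\in B$, write $M=\max\{\|a\|,\|b\|\}$. Both $\|a\|^2+\|a-b\|^2$ and $\|b\|^2+\|a-b\|^2$ are at least $M^2/2$. Since $m\le\gamma$ and $\omega^2\le\gamma m$, we have, for $s\ge0$,
$$
m_2\|a\|^2+m_1\|b\|^2+\gamma\|a-b\|^2\ge\tfrac m2M^2,\qquad\omega Ms\le\gamma s^2+\tfrac m4M^2.\tag{13}
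$$

*Monotonicity near the diagonal.* Define
$$
\mathcal A(x,y)=(Jx-Jy+\rho T_1y,\ Jy-Jx+\eta T_2x),\qquad g(x,y)=f(x)+f(y).
$$
System (1) is the variational inequality for $\mathcal A$ and $g$ on $K\times K$. For $w=(x,y)$ and $w'=(x+a,y+b)$ in $K\times K$,
$$
\begin{aligned}
\langle\mathcal Aw'-\mathcal Aw,w'-w\rangle={}&\langle J(y+a)-J(y+b)-\Delta(x;y-x,a),a-b\rangle\\
&+\rho\langle T_1(y+b)-T_1y,a\rangle+\eta\langle T_2(x+a)-T_2x,b\rangle.
\end{aligned}
$$
Apply (4), then (10) with $v=\pm(a-b)$, and then (13). This gives
$$
\langle\mathcal Aw'-\mathcal Aw,w'-w\rangle\ge\gamma\|a-b\|^2+\tfrac m2M^2-\|\Delta(x;y-x,a)\|\,\|a-b\|.\tag{14}
$$
Consider the closed convex set
$$
W=\{(x,y)\in K\times K:\|x-y\|\le\delta/\gamma,\ \|x-\bar x\|\le\delta/\sqrt{\gamma m}\}.
$$
For $w\in W$, the definition of $t_*$ gives $\|\Delta(x;y-x,a)\|\le\omega\|a\|$. By (13) and (14),
$$
\langle\mathcal Aw'-\mathcal Aw,w'-w\rangle\ge\tfrac m4M^2\qquad(w\in W,\ w'\in K\times K).\tag{15}
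$$

*Existence.* If $\delta=0$, then $\bar w=(\bar x,\bar x)$ solves (1) by (11). Let $\delta>0$. By (15) and Theorem 3, the variational inequality restricted to $W$ has a solution $w^*=(x^*,y^*)$. Test it with $\bar w$ and use (11) to obtain
$$
\langle\mathcal Aw^*-\mathcal A\bar w,w^*-\bar w\rangle\le\delta\|x^*-y^*\|.
$$
In (14) with $w=\bar w$, the term containing $\Delta$ vanishes. Hence, with $M=\max\{\|x^*-\bar x\|,\|y^*-\bar x\|\}$,
$$
\gamma\|x^*-y^*\|^2+\tfrac m2M^2\le\delta\|x^*-y^*\|.
$$
It follows that $\|x^*-y^*\|<\delta/\gamma$ and $M\le\delta/\sqrt{2\gamma m}$. Both added constraints are thus strict at $w^*$, so every segment from $w^*$ into $K\times K$ begins in $W$. By convexity of $g$, the point $w^*$ solves (1).

*Uniqueness.* Any solution $w'$ satisfies $\langle\mathcal Aw'-\mathcal Aw^*,w'-w^*\rangle\le0$. Since $w^*\in W$, (15) gives $w'=w^*$.

*Proof of (12).* Let $y=F_2x$ and $z=F_1y$. Put $a=x-x^*$, $b=y-y^*$, and $c=z-x^*$. Also put $\hat y=x^*+b$ and $q=\Delta(x^*;y^*-x^*,b)$. Then $\|q\|\le\omega\|b\|$ and $Jy-Jy^*=J\hat y-Jx^*+q$. Theorem 2 and the monotonicity of $\partial f$ give
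$$
\begin{aligned}
\langle J\hat y-Jx+q+\eta(T_2x-T_2x^*),b\rangle&\le0,\\
\langle Jz-J\hat y-q+\rho(T_1y-T_1y^*),c\rangle&\le0.
\end{aligned}
$$
By (5), (6), and (10), with $v=b-a$ and $v=c-b$ respectively,
$$
\begin{aligned}
V(\hat y)-V(x)+m_2\|a\|^2+\gamma\|a-b\|^2&\le-\langle q,b\rangle,\\
V(z)-V(\hat y)+m_1\|b\|^2+\gamma\|b-c\|^2&\le\langle q,c\rangle.
\end{aligned}
$$
The right sides sum to at most $\omega\|b\|\|b-c\|$. By (13), $V(z)\le V(x)-\frac m4\|a\|^2$, and (5) yields (12).

If (10) holds with $2\gamma$, the left sides contain the additional amount $\gamma(\|a-b\|^2+\|b-c\|^2)\ge\frac\gamma2\|z-x\|^2$. ∎

**Corollary 10.** *Theorem 9 applies in each of the following cases.*

(i) *$B$ is a Hilbert space, and $I-\rho T_1$ and $I-\eta T_2$ are contractions.*

(ii) *$f=0$, $T_1=T_2$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\rho,\eta<2\sigma\mu/L^2$.*

*Proof.* In (i), take $\sigma=1$ and recall that $\omega_B\equiv0$. Let $\Theta<1$ bound both contraction constants. With $a=x-x'$ and $u=\tau_i(T_ix-T_ix')$, the left side of (10) equals
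$$
\tfrac12(\|a\|^2-\|a-u\|^2+\|u+v\|^2)\ge\tfrac12(1-\Theta^2)(\|a\|^2+\|u+v\|^2).
$$
As $\|v\|\le2\|a\|+\|u+v\|$, (10) holds with $m_1=m_2=\gamma/2=(1-\Theta^2)/22$.

In (ii), the form $\tau_i\mu s^2-\tau_iLst+\frac\sigma2t^2$ is positive definite, which gives (10). Moreover, $d=0$ is a defect. ∎

Case (i) contains the Hilbert space version of [1, Theorem 16]. Case (ii) is Verma's setting. There the solution is diagonal, and the estimate is the usual forward–backward one [12]. The next result allows solutions off the diagonal.

**Corollary 11.** *Let $T_1,T_2$ be $\mu$-strongly monotone and $L$-Lipschitz, where $0<\mu\le L$.*

(i) *Suppose that (3) holds and that*
$$
\tau\le\frac{\sigma\mu}{\max\{4L^2,16\beta^2\}},\qquad\omega_B(8\beta\tau/\sigma)^2\le\frac{\sigma\mu\tau}{16}.\tag{16}
$$
*Then Theorem 9 applies with $m=\mu\tau/2$, and*
$$
V(Fx)\le\Big(1-\frac{\mu\tau}{4\Lambda}\Big)V(x)-\frac\sigma{16}\|Fx-x\|^2\qquad(x\in K).\tag{17}
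$$

(ii) *Suppose that the norm is of class $c^{5/2}$, and let $Z$ be the possibly empty set of minimizers of $f$ on $K$. Exclude the case in which $0\in Z$ and, for some $\theta\in[0,1]$,*
$$
\langle\theta T_10+(1-\theta)T_20,z\rangle\ge0\qquad\text{for all }z\in Z.
$$
*Then (3) and (16) hold, with one $\beta$, for all sufficiently small $\rho,\eta$. In particular, this is so if $0\notin K$.*

*Proof.* (i) We have
$$
\tau_iLst\le\frac{\tau_i^2L^2}\sigma s^2+\frac\sigma4t^2\le\frac{\tau_i\mu}2s^2+\frac\sigma4t^2.
$$
So (10) holds with $m_i=\tau_i\mu/2$ and with $\sigma/4$ in place of $\gamma$. Take $\gamma=\sigma/8\ge m$ and $d=(\rho T_1\bar x-\eta T_2\bar x)/2$. Then $\delta\le\beta\tau\|\bar x\|/2$ and $\delta/\sqrt{\gamma m}\le\|\bar x\|/2$. Hence $t_*\le8\beta\tau/\sigma$, and Theorem 9 applies, including its last assertion.

(ii) Suppose that $\bar x\to0$ along some sequence of steps with $\tau\to0$. We may assume $\rho/\tau\to\theta$. Passing to the limit in (2) and using lower semicontinuity gives $0\in Z$. For $z\in Z$, (2) gives $\langle\rho T_1\bar x+\eta T_2\bar x,z-\bar x\rangle\ge0$. Dividing by $\tau$ and passing to the limit produces the excluded case.

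Thus $\|\bar x\|$ is bounded away from zero for small $\tau$. Lipschitz continuity now gives $\|T_i\bar x\|\le\beta\|\bar x\|$ with a fixed $\beta$, so (3) holds. Proposition 6 gives (16). ∎

To prove necessity, we use the data
$$
T_i=J+b_i\quad(b_i\in B^*),\qquad\eta=\rho.\tag{18}
$$
These mappings are $\sigma$-strongly monotone and $\Lambda$-Lipschitz. They are also $J$-strongly monotone in the sense of [1]. For $x,y$ in a finite-dimensional subspace $E$, put
$$
\xi(x,y)=[(1-\rho)Jy-Jx-\rho b_1]|_E,\qquad\zeta(x,y)=[(1-\rho)Jx-Jy-\rho b_2]|_E.
$$
Call $(x,y)$ a *cycle* of a convex function $f:E\to\mathbb R$ if $\xi(x,y)$ and $\zeta(x,y)$ are subgradients of $f$ at $x$ and $y$, respectively. A cycle solves (1) on every closed convex $K\subset E$ containing $x$ and $y$.

**Lemma 12.** *Let $x,y\in\Omega_E$ and $0<12\rho\le k(x,y)^2$. Let $\phi,\psi$ be affine functions on $E$ with linear parts $\xi(x,y),\zeta(x,y)$, such that $\phi(x)>\psi(x)$ and $\psi(y)>\phi(y)$. Then there are $(x',y')\ne(x,y)$ and affine functions $\tilde\phi,\tilde\psi$, arbitrarily close to $(x,y),\phi,\psi$, such that both $(x,y)$ and $(x',y')$ are cycles of $\max\{\phi,\tilde\phi,\psi,\tilde\psi\}$.*

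*Proof.* Write $P=H(x)$, $Q=H(y)$, $k=k(x,y)$, and $\bar\lambda=(\lambda_++\lambda_-)/2$. Choose $P$-orthonormal eigenvectors $e_\pm$ of $Q$ relative to $P$, with eigenvalues $\lambda_\pm$. The vectors $e_1=(e_++e_-)/\sqrt2$ and $e_2=(e_+-e_-)/\sqrt2$ are $P$-orthonormal, with $Q(e_1,e_1)=\bar\lambda$ and $Q(e_1,e_2)=\bar\lambda k$.

Since $(1-\rho)^2>1-k^2/6>(1+k^2/4)/(1+k^2/2)$, there is an $s$ with
$$
\frac1{1-\rho}<s<(1-\rho)\frac{1+k^2/2}{1+k^2/4}.
$$
For $a=s(e_1+\frac k2e_2)$ and $b=e_1/\bar\lambda$, these inequalities say that
$$
(1-\rho)Q(b,a)>P(a,a),\qquad(1-\rho)P(a,b)>Q(b,b).
$$
Let $x'=x+ta$ and $y'=y+tb$. Differentiability of $J_E$ at $x$ and $y$ gives, for small $t>0$,
$$
\langle\xi(x',y')-\xi(x,y),x'-x\rangle>0,\qquad\langle\zeta(x',y')-\zeta(x,y),y'-y\rangle>0.
$$
Let $\tilde\phi,\tilde\psi$ have linear parts $\xi(x',y'),\zeta(x',y')$, with $\tilde\phi(x)=\phi(x)$ and $\tilde\psi(y)=\psi(y)$. For small $t$, the maximum of the four functions at $x,x',y,y'$ is attained by $\phi,\tilde\phi,\psi,\tilde\psi$, respectively. This gives the four required subgradients. ∎

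**Lemma 13.** *Suppose that $x_n\ne y_n$ in $\Omega_E$ both tend to $p\in E$, and that $k(x_n,y_n)^2\ge c\|y_n-x_n\|$ for some $c>0$. Then there are fixed $b_1,b_2$ and a Lipschitz convex function $f$ on $E$ such that, along a sequence of steps $\rho\to0$, the function $f$ has two distinct cycles, both tending to $(p,p)$.*

*Proof.* Each point of $\Omega_E$ is a Lebesgue point, so it is a limit of other points of $\Omega_E$ along which $H$ tends to its value there. After small perturbations and a decrease of $c$, we may therefore assume $x_n,y_n\ne p$.

Put $h_n=y_n-x_n$ and $\rho_n=c\|h_n\|/12$. Pass to a subsequence along which $(J_Ey_n-J_Ex_n)/\rho_n$ converges, as do the unit vectors in the directions $x_n-p$, $y_n-p$, and $h_n$. Choose $\ell\in E^*$ that vanishes at none of these three limit directions. After changing the sign of $\ell$ and interchanging $x_n,y_n$ if necessary, we have $\ell(h_n)>0$ and $\ell(y_n-p)>0$ for large $n$. Let $s=\pm1$ be the eventual sign of $\ell(x_n-p)$.

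Write $\xi_n,\zeta_n$ for $\xi(x_n,y_n),\zeta(x_n,y_n)$ at the step $\rho_n$. The sequences $\xi_n/\rho_n$ and $\zeta_n/\rho_n$ converge, and their limits can be prescribed through $b_1$ and $b_2$. Choose the limits to be $s\ell$ and $2\ell$. For large $n$,
$$
X_n=\langle\xi_n,x_n-p\rangle>0,\qquad Y_n=\langle\zeta_n,y_n-p\rangle>0,
$$
and the open interval $I_n=(\langle\xi_n,h_n\rangle,\langle\zeta_n,h_n\rangle)$ is nonempty. If $s=-1$, it contains $0$. If $s=1$, it lies in $(0,Y_n)$, because $\langle\zeta_n,x_n-p\rangle>0$. In both cases there are $r_n\in(0,X_n)$ and $r_n'\in(0,Y_n)$ with $r_n'-r_n\in I_n$.

The functions $\phi_n=r_n+\langle\xi_n,\cdot-x_n\rangle$ and $\psi_n=r_n'+\langle\zeta_n,\cdot-y_n\rangle$ satisfy the hypotheses of Lemma 12 and are negative at $p$. That lemma gives a convex function $f_n$ with two cycles at the step $\rho_n$. Let $Z_n$ be the set of their components. Taking the perturbations small, we arrange that
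$$
f_n(p)<0,\qquad f_n>0\text{ on }Z_n,\qquad\operatorname{Lip}f_n\to0,\qquad\max_{z\in Z_n}\|z-p\|\to0.
$$

For fixed $j$ and large $n$, we have $f_j<0$ on $Z_n$, while $f_n\le(\operatorname{Lip}f_n)\|\cdot-p\|<f_j$ on $Z_j$. Pass to a subsequence on which this holds for all $j<n$. Then $f=\sup_nf_n$ is finite, convex, and Lipschitz. Since $f\ge f_n$ with equality on $Z_n$, both cycles of $f_n$ are cycles of $f$. ∎

We can now state the main theorem.

**Theorem 14.** *For a 2-uniformly convex and 2-uniformly smooth space $B$, consider the following statements.*

(a) *The norm is of class $c^{5/2}$.*

(b) *For all $0<\mu\le L$ and $\beta>0$ there is $\tau_0>0$ with the following property. For every $K$ and $f$, all $\mu$-strongly monotone and $L$-Lipschitz $T_1,T_2$, and all steps satisfying $\rho+\eta\le\tau_0$ and (3), system (1) has exactly one solution.*

(c) *For every $K$ with $0\notin K$, every $f$, and all strongly monotone Lipschitz $T_1,T_2$, system (1) has exactly one solution for all sufficiently small $\rho,\eta$.*

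*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). *Statement* (c) *implies that the norm of every finite-dimensional subspace is of class $c^{5/2}$, so all three statements are equivalent when $\dim B<\infty$. Statement* (c) *holds without the restriction $0\notin K$ if and only if $B$ is a Hilbert space.*

*Proof.* By Proposition 6 and Corollary 11, (a) implies (b) and (c).

Assume (b). Fix $\beta>0$, take $\tau_0$ for $\mu=\sigma$ and $L=\Lambda$, and put $t_0=\min\{1/4,\beta\tau_0/(6\Lambda)\}$. Let $2\le\dim E\le4$ and $x,y\in\Omega_E$, where $\|x\|=1$ and $h=y-x$ satisfies $0<\|h\|\le t_0$. In (18), choose
$$
\rho=\frac{3\Lambda\|h\|}\beta,\qquad b_1=\frac{\beta Jh}{\|h\|},\qquad b_2=0,
$$
and let $K=\{z\in E:\|z-x\|\le1/2\}$. Then $2\rho\le\tau_0$. Condition (3) holds for every $f$, because $\|\bar x\|\ge1/2$.

Suppose that $k(x,y)^2\ge12\rho$. Then $\rho<1$, and
$$
\langle\zeta(x,y)-\xi(x,y),h\rangle=\rho\beta\|h\|-(2-\rho)\langle Jy-Jx,h\rangle\ge\Lambda\|h\|^2>0.
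$$
Affine functions with linear parts $\xi(x,y),\zeta(x,y)$ that agree at $(x+y)/2$ therefore satisfy the hypotheses of Lemma 12. This produces two solutions of (1), contrary to (b). Hence
$$
k(x,y)\le6\sqrt{\Lambda/\beta}\,\|h\|^{1/2}.
$$
As $t_0$ does not depend on $E$, Lemma 8 together with (8) and (9) gives
$$
\limsup_{t\downarrow0}\frac{\omega_B(t)}{\sqrt t}\le\frac{C(\sigma,\Lambda)}{\sqrt\beta}.
$$
Letting $\beta\to\infty$ and applying Proposition 6 proves (a).

Next, suppose that the norm of a finite-dimensional subspace $E$ is not of class $c^{5/2}$. By Lemma 8, there are $\varepsilon>0$ and $x_n,y_n\in\Omega_E$ with $\|x_n\|=1$, $\|y_n-x_n\|\to0$, and $k(x_n,y_n)^2>\varepsilon^2\|y_n-x_n\|$. A subsequence tends to a unit vector $p$. Lemma 13 contradicts (c) on the ball in $E$ with center $p$ and radius $1/2$.

Finally, in a Hilbert space the unrestricted statement follows from Corollary 10(i). If $B$ is not a Hilbert space, the parallelogram law fails in some plane $E$. Then $k(x,y)>0$ for some $x,y\in\Omega_E$, since otherwise Lemma 8 would make $J_E'$ constant on the connected set $E\setminus\{0\}$. Apply Lemma 13 with $x_n=x/n$, $y_n=y/n$, and $p=0$, and take $K=E$. ∎

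Example 7, whose obstruction lies in a plane, gives the following consequence.

**Corollary 15.** *In the space $B_p$, $2<p<\infty$, each of* (b) *and* (c) *holds if and only if $p>5/2$.*

We turn to the approximation of the solution.

**Algorithm 16.** Given $x_0\in K$, put $y_n=F_2x_n+v_n$ and use either
$$
x_{n+1}=\pi_K[(1-\alpha_n)Jx_n+\alpha_nJF_1y_n]+\alpha_nu_n+w_n\tag{19}
$$
or
$$
x_{n+1}=(1-\alpha_n)x_n+\alpha_nF_1y_n+\alpha_nu_n+w_n.\tag{20}
$$
Here $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $u_n\to0$, $v_n\to0$, and $\sum\|w_n\|<\infty$. The errors are assumed to keep $x_n,y_n$ in $K$, where the mappings are defined.

Iteration (20) is [1, Algorithm 19]. The two iterations coincide in Hilbert spaces, and in every space when $\alpha_n\equiv1$.

**Theorem 17.** *Under the hypotheses of Theorem 9, and hence under those of Corollary 10 or 11, the sequence $(x_n,y_n)$ generated by (19) converges strongly to $(x^*,y^*)$. If the errors vanish, then*
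$$
\|x_n-x^*\|^2\le\frac\Lambda\sigma\|x_0-x^*\|^2\prod_{j<n}\Big(1-\frac{m\alpha_j}{2\Lambda}\Big).
$$

*Proof.* Let $p_n=\pi_K[(1-\alpha_n)Jx_n+\alpha_nJFx_n]$. Theorem 2, (7), and (12) give
$$
V(p_n)\le(1-\alpha_n)V(x_n)+\alpha_nV(Fx_n)\le\Big(1-\frac{m\alpha_n}{2\Lambda}\Big)V(x_n).
$$
With (5), this proves the rate. Since $\pi_K$, $J$, $F_1$, and $\sqrt V$ are Lipschitz, in general
$$
\sqrt{V(x_{n+1})}\le\Big(1-\frac{m\alpha_n}{4\Lambda}\Big)\sqrt{V(x_n)}+C\big(\alpha_n\|u_n\|+\alpha_n\|v_n\|+\|w_n\|\big).
$$
Lemma 4 gives $x_n\to x^*$. Consequently $y_n\to F_2x^*=y^*$. ∎

Iteration (20) needs a further argument, because $V$ need not be convex.

**Theorem 18.** *Let the norm be of class $c^{5/2}$, let $K$ be bounded with $0\notin K$, and let $T_1,T_2$ be strongly monotone and Lipschitz. For all sufficiently small $\rho,\eta$, every sequence $(x_n,y_n)$ generated by (20) converges strongly to the unique solution of (1).*

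*Proof.* Take $\tau$ so small that Corollary 11 applies. The positive constants $c,C,C_j$ below do not depend on the steps or on the iterates. For $x\in K$, put $R(x)=\sqrt{V(x)}$, $s=\|Fx-x\|$, and $x^\alpha=(1-\alpha)x+\alpha Fx$. By (5) and (17), both $s$ and $\|x^\alpha-x^*\|$ are at most $CR(x)$.

Let $\chi$ be the modulus of continuity of $J'$ on $K$. Since $\operatorname{dist}(0,K)>0$, we have $\chi(t)=o(\sqrt t)$ as $t\downarrow0$. As $\chi\le2\Lambda$, also $\chi(t)\le C\sqrt t$ for all $t$. Moreover,
$$
\|Jx^\alpha-(1-\alpha)Jx-\alpha JFx\|=\alpha\Big\|\int_0^1[J'(x^{\alpha t})-J'(x^t)](Fx-x)\,dt\Big\|\le\alpha\chi(s)s.
$$
Thus (7) and (17) give
$$
V(x^\alpha)\le V(x)-\alpha\big[c\tau R(x)^2+cs^2-C\chi(s)sR(x)\big].\tag{21}
$$
Using concavity of the square root and $s^{3/2}\le\tau^{3/2}+\tau^{-1/2}s^2$, we obtain
$$
R(x^\alpha)\le R(x)-\alpha\big[c\tau R(x)-C\tau^{3/2}-C\tau^{-1/2}s^2\big].\tag{22}
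$$
This also holds when $R(x)=0$, since then $x^\alpha=x$.

*Approach to the solution.* Define
$$
e(x)=\inf_{w\in K}\{f(w)+\Lambda\|w-x\|^2\}.
$$
On the bounded set $K$, this function is convex, finite, and Lipschitz, and $e\le f$. The point $y=\pi_K^f(Jx-\varphi)$ minimizes $f(w)+D(w,x)+\langle\varphi,w-x\rangle$ over $K$. By (5) and Young's inequality,
$$
e(y)\le f(y)\le e(x)-\tfrac\sigma4\|y-x\|^2+C\|\varphi\|^2.
$$
Apply this to $F_2$ and then to $F_1$. Since $T_1,T_2$ are bounded on $K$ and $e$ is convex,
$$
e(x^\alpha)\le e(x)-\alpha\big[\tfrac\sigma8s^2-C\tau^2\big].
$$
Combining this with (22), we find $C_0,C_1>0$ such that $U=R+C_0\tau^{-1/2}e$ and $r=C_1\sqrt\tau$ satisfy
$$
U(x^\alpha)\le U(x)-c\tau\alpha[R(x)-r].
$$
For fixed steps, $U$ is bounded and Lipschitz on $K$, and $\|x_{n+1}-x_n^{\alpha_n}\|\le\alpha_no(1)+\|w_n\|$. Summing over $n$ and using $\sum\alpha_n=\infty$ gives $\liminf R(x_n)\le r$.

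*Convergence.* If $R(x)\le3r$, then $s\le C\sqrt\tau$. Hence $\chi(s)\le\varepsilon_\tau\sqrt s$, where $\varepsilon_\tau\to0$ as $\tau\to0$. With $c,C$ as in (21), Young's inequality gives, for small $\tau$,
$$
C\chi(s)sR(x)\le cs^2+C_2\varepsilon_\tau^4R(x)^4\le cs^2+\tfrac c2\tau R(x)^2.
$$
Consequently there is $\kappa\in(0,1)$, depending on $\tau$, such that $R(x_n)\le3r$ implies
$$
R(x_{n+1})\le(1-\kappa\alpha_n)R(x_n)+\kappa\alpha_nb_n+c_n,\tag{23}
$$
where $b_n,c_n\ge0$, $b_n\to0$, and $\sum c_n<\infty$.

Choose $N$ with $R(x_N)\le2r$, $\sup_{n\ge N}b_n\le2r$, and $\sum_{n\ge N}c_n\le r$. By induction, $R(x_n)\le2r+\sum_{j=N}^{n-1}c_j\le3r$ for all $n\ge N$. So (23) holds from then on. Lemma 4 gives $x_n\to x^*$, and hence $y_n\to y^*$. ∎

**Remark 19.** The contraction condition [1, (32)] consists of two inequalities of the form
$$
K_B\Big(\sqrt{C^2-2\eta k+C_B\eta^2s^2}+\eta l\Big)<1.\tag{24}
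$$
Here $C_B\ge1$, the numbers $s,l$ are Lipschitz constants of $S_2,A_2$, and $k$ is the $J$-strong monotonicity constant of $S_2$. Suppose that $K$ has at least two points, so that $k\le s\Lambda$.

The constants printed in [1] are $K_B=2/k_B$ and $C=32c_B$, where the moduli of convexity and smoothness satisfy $\delta_B(\epsilon)\ge k_B\epsilon^2$ and $\rho_B(t)\le c_Bt^2$. With these constants, (24) cannot hold. Indeed, evaluation at $2$ gives $k_B\le1/4\le c_B$. For $\|x\|=1$,
$$
\|x+v\|^2+\|x-v\|^2\le2(1+c_B\|v\|^2)^2+2\|v\|^2.
$$
This bounds the forms $H(x)$ by $1+2c_B$, so we may take $\Lambda=1+2c_B\le6c_B$. The radicand is then at least $C^2-\Lambda^2>1$, while $K_B\ge8$.

With the better constants $K_B=1/\sigma$ and $C=\Lambda$, condition (24) still forces $\eta s>\Lambda-\sigma$. By (5), $\Lambda=\sigma$ implies the parallelogram law. Thus even this improved condition excludes small steps in every non-Hilbert space, whereas Theorem 14 characterizes the spaces in which they suffice uniformly under (3).

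## References

[1] Z.-B. Wang, G.-J. Tang, and H.-L. Zhang, "Projection methods for a system of nonlinear mixed variational inequalities in Banach spaces," research article, published 15 May 2014.

[2] R. U. Verma, "Projection methods, algorithms, and a new system of nonlinear variational inequalities," *Computers & Mathematics with Applications*, vol. 41, pp. 1025–1031, 2001.

[3] R. U. Verma, "General convergence analysis for two-step projection methods and applications to variational problems," *Applied Mathematics Letters*, vol. 18, pp. 1286–1292, 2005.

[4] Y. H. Yao, Y. C. Liou, and S. M. Kang, "Two-step projection methods for a system of variational inequality problems in Banach spaces," *Journal of Global Optimization*, vol. 55, pp. 801–811, 2013.

[5] Y. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Dekker, New York, 1996.

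[6] K. Q. Wu and N. J. Huang, "The generalised $f$-projection operator with an application," *Bulletin of the Australian Mathematical Society*, vol. 73, pp. 307–317, 2006.

[7] S. S. Chang et al., "A new method for solving a system of generalized nonlinear variational inequalities in Banach spaces," *Applied Mathematics and Computation*, vol. 217, pp. 6830–6837, 2011.

[8] S. Saewan and P. Kumam, "Existence and algorithm for solving the system of mixed variational inequalities in Banach spaces," *Journal of Applied Mathematics*, Article ID 413468, 2012.

[9] P. Junlouchai, A. Kaewcharoen, and S. Plubtieng, "A generalized system of nonlinear variational inequalities in Banach spaces," *Abstract and Applied Analysis*, Article ID 869372, 2014.

[10] H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," *Nonlinear Analysis*, vol. 60, pp. 283–301, 2005.

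[11] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "Asymptotic behavior of compositions of under-relaxed nonexpansive operators," arXiv:1304.7078, 2013.

[12] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," arXiv:1908.03878, 2019.

[13] P. Sjögren, "On the adjoint of an elliptic linear differential operator and its potential theory," *Arkiv för Matematik*, vol. 11, pp. 153–165, 1973.

[14] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[15] F. E. Browder, "On the unification of the calculus of variations and the theory of monotone nonlinear operators in Banach spaces," *Proceedings of the National Academy of Sciences of the USA*, vol. 56, pp. 419–425, 1966.

[16] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.
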